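# Secure Planning of Power Flows Against Bushfires Using the Geometry of the Fire Front

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a bushfire stands next to $k$ transmission lines, any subset of them may be lost before the next dispatch, and each subset redistributes the power flows differently. The planning model of Xu et al. (2024) enforces line ratings only before the fire spreads. We ask whether they can also be enforced afterwards, in every outcome that leaves the network connected. In general no outage can be discarded in advance. Nevertheless, if the network is planar and the $k$ lines border one burning region, the $2^k$ contingencies are equivalent to at most $k^2-k+2$ linear systems in which the threatened lines conduct one way only. This yields an exact linear formulation of polynomial size. With $r$ burning regions, bus shutdowns and $\chi$ line crossings, the exponent of $k$ is $O(r+\chi)$. Under the Exponential Time Hypothesis, the linear dependence on $r$ is optimal. If outcomes that strand working buses are included, checking security is coNP-hard even for one region.

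## 1. Introduction

A bushfire can remove many transmission lines within one dispatch period. The power they carried moves to the surviving lines, which may then overload far from the fire. Xu et al. (2024) plan the optimal power flow (OPF) of a direct current (DC) network one period ahead of a fire that spreads by Moore's neighborhood model. They impose line ratings through the power transfer distribution factors (PTDFs) of the *current* network. They regard the later redistribution as too complicated to model directly, and charge a penalty on nodal imbalances instead. Their plan may therefore overload a line once the fire has moved.

This study answers three questions about that redistribution:

(i) Which outcomes of the spread must a planner consider?

(ii) Can the ratings be enforced in all of them by a small linear program (LP)?

(iii) Which features of the fire determine the difficulty?

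On the first question, existing work shortens the list of contingencies. Bernstein et al. (2014) consider disk-shaped failures. Brun et al. (2026) screen contingencies by how quickly an adversarial wildfire can cause them. Ardakani and Bouffard (2013) and Thacker (2026) remove redundant security constraints, the latter for two successive outages. We show that at a fire front every nonempty outage set can be needed, so screening alone cannot give a small exact model.

The second question is an $N-k$ problem. Such problems are usually treated by integer programming (Bienstock and Verma 2010), and related switching problems are NP-hard on planar networks (Lehmann et al. 2014). The closest results come from circuit analysis. Finding the worst case of a network of variable resistors is NP-hard in general (Huang and Bryant 1993) and polynomial for series-parallel circuits (Bryant et al. 1994). We know of no exact polynomial-size formulation for unboundedly many simultaneous outages in general planar networks. Our starting point is a feature of Moore's model: the fire advances one cell per period, so the lines at risk lie on the boundary of the region that contains it.

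Several tools that we use are classical. Interval linear systems can be analyzed one sign vector at a time (Oettli and Prager 1964, Rohn 1989), and Lemmas 1 and 2 below are network versions of that idea. Fixing signs to linearize a problem with variable impedances also appears in Sahraei-Ardakani and Hedman (2016) and Angeris et al. (2021). The link between diodes and quadratic programs goes back to Dennis (1959), and our comparison of two flows uses the identity of Tellegen (1952). Our count of sign changes adapts the standard analysis of planar orientations with one source and one sink (Tamassia and Tollis 1986, Gortler et al. 2006). What is new is that a fire front needs only polynomially many sign vectors, and that one linear system per vector certifies all lines at once.

Our contributions are as follows.

(i) *An exact compact formulation.* For one front in a planar network with only lines at risk, at most $k^2-k+2$ copies of the network replace all $2^k$ contingencies. For $k=30$, this is 872 copies in place of about $10^9$.

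(ii) *Exact contingency analysis.* For a given dispatch, equally many convex quadratic programs find the worst outcome for every line.

(iii) *Limits of tractability.* Both results extend to several fronts, bus shutdowns and crossings. We answer the third question by showing that neither the dependence on the number of fronts nor the exclusion of stranded buses can be removed.

Section 2 formulates the problem. Section 3 gives the formulation and the algorithm. Section 4 states the lower bounds, and Section 5 concludes. Proofs are in the Electronic Companion.

## 2. Problem Formulation

### 2.1. Electricity network model

Let $G=(\mathcal S,\mathcal E)$ be the network in service at time $t-1$, with $m$ lines. Parallel lines are allowed. We assume that $G$ is connected, since components can be treated separately.

Each line $e$ has a reference direction $(i,j)$, a susceptance $c(e)>0$ and a rating $U(e)\ge0$. Its reactance is $1/c(e)$. Write $\nabla\theta(e)=\theta(i)-\theta(j)$, and let $\operatorname{div}\beta(i)$ be the net outflow of a flow $\beta$ at bus $i$. Then $\langle\operatorname{div}\beta,\theta\rangle=\langle\beta,\nabla\theta\rangle$.

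Generation $\alpha$ and load $L$ give the injection $b=\alpha-L$. Automatic generation control shares any imbalance according to fixed participation factors $\gamma\ge0$ that sum to one. An injection $y$ thus becomes
$$\Pi y=y-\Big(\sum_i y(i)\Big)\gamma .$$

### 2.2. Bushfire fronts

In the model of Xu et al. (2024), the map is a grid of cells, and $\mathcal B_{t-1}$ is the set of burning cells. In one period, a burning cell ignites each unburnt cell among its eight neighbors with probability $p^+$ and goes out with probability $p^-$. A line fails if one of its interior cells burns. A bus within distance $\bar d$ of the fire shuts down, which sets its injection to zero.

Let $\mathcal A$ be the set of lines in service with an interior cell adjacent to $\mathcal B_{t-1}$. Let $\mathcal W$ be the set of buses within distance $\bar d+1$ of $\mathcal B_{t-1}$. These lines and buses are *at risk*. We assume that $\gamma$ vanishes on $\mathcal W$ and that lines already out of service stay open during the period.

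The map gives a drawing of $G$. Lines are simple polygonal arcs that meet only at common end buses or at $\chi$ transversal crossings, each involving two lines. A *region* is a component of the complement of the drawing. We call $r\ge1$ regions the *fronts* if their boundaries contain every bus of $\mathcal W$ and a segment of every line of $\mathcal A$.

**Proposition 1.** *Suppose that lines move between side-adjacent cells and are disjoint except at their end buses. Suppose also that the fire has $r$ origins and that no cell of $G$ has ever burned. Then $\chi=0$, and $r$ fronts cover $\mathcal A$.*

A bus of $\mathcal W$ that is not on one of these fronts requires at most one more. The simulations of Xu et al. (2024) use between one and four origins.

### 2.3. Security against bushfire spread

An *outcome* is a pair $\omega=(F,Z)$ of failed lines $F\subseteq\mathcal A$ and shut-down buses $Z\subseteq\mathcal W$ such that $G-F$ is connected. We allow all such pairs, in line with the independent failures in the LP of Xu et al. (2024). Section 4 discusses disconnection.

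A bridge belongs to no such $F$, so we delete bridges from $\mathcal A$. Put $k=\max\{1,|\mathcal A|+|\mathcal W|\}$.

Let $b^Z$ be $b$ with its entries on $Z$ set to zero. The redistributed flow $\beta^\omega$ is the unique flow that satisfies, for some $\theta$,
$$\operatorname{div}\beta^\omega=\Pi b^Z,\qquad \beta^\omega=0\ \text{ on }F,\qquad \beta^\omega=c\nabla\theta\ \text{ on }\mathcal E\setminus F. \tag{1}$$
We call $b$ *secure* if
$$|\beta^\omega(e)|\le U(e)\qquad\text{for every outcome }\omega\text{ and every }e\in\mathcal E. \tag{2}$$

**Proposition 2.** *For every $k$ there is a network with $r=1$, $\chi=0$, $\mathcal W=\emptyset$ and $|\mathcal A|=k$ with the following property. For each nonempty $F\subseteq\mathcal A$, some balanced injection causes an overload in the outcome $(F,\emptyset)$ and in no other outcome.*

Thus the secure set can have at least $2^k-1$ facets, and security against any $k-1$ failures does not imply (2). A small formulation must use auxiliary variables.

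## 3. Secure Optimization Algorithm

### 3.1. Networks with one-way lines

A *pattern* $\sigma$ assigns a value in $\{-1,0,1\}$ to each line and bus, and vanishes outside $\mathcal A\cup\mathcal W$. A line with $\sigma(e)=1$ is one-way along its reference direction, and a line with $\sigma(e)=-1$ is one-way against it. The pattern is *admissible* if every bus can still reach every other bus.

For a pattern $\sigma$, consider the following linear system in $b$ and auxiliary variables $(g,\vartheta,y)$:
$$
\begin{aligned}
&\operatorname{div}g=\Pi y, && &&(3.1)\\
&g(e)=c(e)\nabla\vartheta(e) &&\text{if }\sigma(e)=0, &&(3.2)\\
&\sigma(e)g(e)\ge0,\quad \sigma(e)g(e)\ge\sigma(e)c(e)\nabla\vartheta(e) &&\text{if }\sigma(e)\ne0, &&(3.3)\\
&y(i)=b(i) &&\text{if }\sigma(i)=0, &&(3.4)\\
&\sigma(i)y(i)\ge0,\quad \sigma(i)y(i)\ge\sigma(i)b(i) &&\text{if }\sigma(i)\ne0, &&(3.5)\\
&-U(e)\le g(e)\le U(e) &&\text{for all }e. &&(3.6)
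\end{aligned}
$$
Constraints (3.3) relax the law of a line in series with an ideal diode. The first lemma shows that the system always contains a real outcome, in which the blocked diodes are the failed lines.

**Lemma 1.** *For every admissible $\sigma$ and every $b$, there is an outcome $\omega(\sigma,b)$ whose flow $g=\beta^{\omega(\sigma,b)}$ extends to a solution of (3.1)–(3.5). It can be found in polynomial time from one convex quadratic program.*

For the converse direction, fix a set $F\subseteq\mathcal A$ with $G-F$ connected and a line $f\notin F$. Define $\phi\in\mathbb R^{\mathcal S}$ and $u\in\mathbb R^{\mathcal E}$ by
$$u=\mathbf 1_f-\nabla\phi,\qquad \operatorname{div}\big(c\,u\,\mathbf 1_{\mathcal E\setminus F}\big)=0,\qquad\langle\gamma,\phi\rangle=0. \tag{4}$$
This Laplace equation has a unique solution, and $\phi$ is the PTDF row of $f$ after the lines in $F$ fail. We say that $\sigma$ *matches* $(F,f)$ if $\sigma u=|u|$ on $\mathcal A$ and $\sigma\phi=|\phi|$ on $\mathcal W$.

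**Lemma 2.** *Let $(g,\vartheta,y)$ satisfy (3.1)–(3.5), and let $Z\subseteq\mathcal W$. If $\sigma$ matches $(F,f)$, then $\beta^{(F,Z)}(f)\le g(f)$. If $-\sigma$ matches $(F,f)$, then $\beta^{(F,Z)}(f)\ge g(f)$.*

There can be exponentially many PTDF rows, but along the fronts they have few sign patterns.

**Theorem 1.** *Let $D=3r-1+17\chi$. There is a family $\Sigma$ of admissible patterns, closed under negation, that contains a match for every $(F,f)$ and satisfies*
$$|\Sigma|\le4m\,k^{2D}.$$
*If $r=1$, $\chi=0$ and $\mathcal W=\emptyset$, one can take $|\Sigma|\le k^2-k+2$. The family depends only on the drawing, the fronts, $\mathcal A$ and $\mathcal W$. For fixed $r$ and $\chi$, it can be listed in polynomial time.*

*Remark.* For one front, the patterns have a simple form. Walk around the fire, direct the threatened lines of one arc clockwise, and direct the others counterclockwise.

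### 3.2. Online planning algorithm

We now state the main result.

**Theorem 2.** *Let $\Sigma$ be the family of Theorem 1.*

*(i) An injection $b$ is secure if and only if (3.1)–(3.6) is feasible for every $\sigma\in\Sigma$. Hence the secure set has an exact linear formulation with $O(m|\Sigma|)$ variables and constraints.*

*(ii) For every $b$ and every line $f$,*
$$\max_\omega|\beta^\omega(f)|=\max_{\sigma\in\Sigma}\big|\beta^{\omega(\sigma,b)}(f)\big|.$$

*Remark.* Part (ii) is consistent with Proposition 2 because the critical outcomes move with $b$, while the patterns stay fixed. By Lemma 1, every admissible pattern gives valid constraints on any network. A subfamily of $\Sigma$ therefore gives a relaxation when $r$ or $\chi$ is large.

**Algorithm 1** (Secure planning against bushfire). For $t=2,\dots,T$:

1. Observe $\mathcal B_{t-1}$, and determine $G$, $\mathcal A$, $\mathcal W$ and the fronts.
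2. List $\Sigma$.
3. Update the estimates of $p^+$ and $p^-$.
4. Solve the LP in Proposition 1 of Xu et al. (2024), adding (3.1)–(3.6) with $b=\alpha-L$ for every $\sigma\in\Sigma$.

By Theorem 2, step 4 returns a secure plan of least estimated cost whenever a secure plan exists. The added constraints do not involve $p^\pm$. Estimation errors and undetected change points can therefore raise the cost, but they cannot make the plan insecure. If loads may be curtailed in advance, a secure plan always exists, because $b=0$ is secure.

## 4. Limits of Tractability

The Exponential Time Hypothesis (ETH) states that 3-SAT requires time exponential in the number of variables.

**Theorem 3.** *Consider deciding whether a given balanced injection is secure in a network with $\chi=0$.*

*(i) The problem is coNP-hard when $r$ is unrestricted. Under ETH, there is $\delta>0$ such that, for every sufficiently large fixed $r$, no algorithm solves it in time $O(\ell^{\delta r})$, where $\ell$ is the input length.*

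*(ii) Suppose that every $F\subseteq\mathcal A$ is allowed, and that buses cut off from the support of $\gamma$ drop out. Then the problem is coNP-hard even when $r=1$ and $\mathcal W=\emptyset$.*

*Remark.* By Theorem 2 and part (i), the optimal exponent for planar networks is $\Theta(r)$ under ETH. The instances in part (i) have both lines and buses at risk. Both reductions start from Subset Sum, so they concern exact computation.

*Remark.* Stranding causes no difficulty in two cases. First, it cannot occur in a 3-edge-connected planar network with one front, because a minimal cut has at most two lines on the boundary of any region.

Second, suppose that the support of $\gamma$ stays connected and that every bus that can be stranded lies in $\mathcal W$. Restore just enough failed lines to reconnect the network, and add the stranded buses to $Z$. The restored lines carry no flow, so (2) already covers the event. Enlarging $\mathcal W$, with further fronts if needed, thus treats stranding conservatively.

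## 5. Conclusions

The location of a fire limits the signs that the PTDFs can take on the components it threatens. This makes security against all non-islanding outcomes a linear program of polynomial size when the numbers of fronts and crossings are bounded. For one planar front with only lines at risk, the size is comparable to that of $N-2$ security on those lines.

We have not tested the formulation numerically, and we have not optimized its dependence on crossings. The proofs use linearity throughout, so alternating current flows remain open. So does security with corrective redispatch.

## Electronic Companion: Technical Proofs

### EC.1. Proof of Proposition 1

Draw each line through the centers of its cells. The drawing has no crossings. A segment joining the centers of two neighboring cells, at least one of which is not a cell of $G$, has no interior point on the drawing. The cells that have ever burned from one origin are joined by such segments, so they lie in one region.

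A line of $\mathcal A$ has an interior cell joined by such a segment to a burning cell. The center of this cell is on the boundary of the corresponding region and belongs to no other line. Hence a segment of the line lies on that boundary. ∎

### EC.2. Proof of Proposition 2

Take a line $f=(s,o)$ of reactance and rating 1. Also join $s$ to $o$ by $k$ sections in series. Each section has two parallel lines of reactance 2, of which the outer one is at risk. Section $l$ has reactance $R_l=2$ if that line fails and $R_l=1$ otherwise. Give all lines except $f$ large ratings.

Inject $\tau_l\ge0$ at the end of section $l$ nearer to $s$, and withdraw it at the other end. The flow on $f$ is $\sum_l\tau_lR_l/(1+\sum_lR_l)$. So $f$ is overloaded exactly when $\sum_l(\tau_l-1)R_l>1$.

Set $\tau_l=1+\delta$ on $F$ and $\tau_l=0$ elsewhere, where
$$2|F|\delta-(k-|F|)=1+\tfrac1{2k}.$$
The sum equals $1+1/(2k)$ in outcome $(F,\emptyset)$. In any other outcome it is smaller by at least $\min\{\delta,1\}\ge1/(2k)$. ∎

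### EC.3. Proof of Lemma 1

Let $Z=\{i:\sigma(i)b(i)<0\}$ and $y=b^Z$, so that (3.4) and (3.5) hold. Minimize $\sum_eg(e)^2/(2c(e))$ subject to $\operatorname{div}g=\Pi y$ and $\sigma(e)g(e)\ge0$ for all $e$. Admissibility makes this program feasible. Convex quadratic programs with rational data are solvable exactly in polynomial time (Kozlov et al. 1979).

The optimality conditions give multipliers $\vartheta$ that satisfy (3.2) and
$$\sigma(e)g(e)=c(e)\max\{0,\sigma(e)\nabla\vartheta(e)\}\qquad\text{if }\sigma(e)\ne0. \tag{EC.1}$$
This implies (3.3). Put $F=\{e:\sigma(e)\nabla\vartheta(e)<0\}\subseteq\mathcal A$. Then $g=0$ on $F$ and $g=c\nabla\vartheta$ elsewhere.

Suppose that $G-F$ is disconnected, and choose one of its components. All lines leaving the component belong to $F$. Add to $\vartheta$ on the component a constant of least absolute value that makes $\nabla\vartheta$ vanish on one of these lines. Equation (EC.1) is preserved, and $F$ shrinks. After at most $m$ repetitions, $G-F$ is connected and $g=\beta^{(F,Z)}$. ∎

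### EC.4. Proof of Lemma 2

Let $\xi=c\,u\,\mathbf 1_{\mathcal E\setminus F}$. By (4), $\langle\xi,\nabla\theta\rangle=0$ for every $\theta$. Whenever $\operatorname{div}g=\Pi y$, the normalization $\langle\gamma,\phi\rangle=0$ gives
$$\langle\phi,y\rangle=\langle\phi,\Pi y\rangle=\langle\nabla\phi,g\rangle=g(f)-\langle u,g\rangle. \tag{EC.2}$$
For the flow in (1), $\langle u,\beta^\omega\rangle=\langle\xi,\nabla\theta\rangle=0$. Hence $\beta^{(F,Z)}(f)=\langle\phi,b^Z\rangle$.

Let $\sigma$ match $(F,f)$. If $e\in\mathcal A$ and $u(e)\ne0$, multiplying (3.3) by $|u(e)|$ gives
$$u(e)g(e)\ge\max\{0,\,c(e)u(e)\nabla\vartheta(e)\}\ge\xi(e)\nabla\vartheta(e).$$
For all other lines, $u(e)g(e)=\xi(e)\nabla\vartheta(e)$. Summing over lines gives $\langle u,g\rangle\ge0$.

Likewise, (3.4) and (3.5) give $\phi(i)y(i)\ge\phi(i)b^Z(i)$ for every bus $i$. By (EC.2),
$$\beta^{(F,Z)}(f)=\langle\phi,b^Z\rangle\le\langle\phi,y\rangle\le g(f).$$
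For the second claim, apply the first to $(-g,-\vartheta,-y)$, which solves (3.1)–(3.5) for $-\sigma$ and $-b$. ∎

### EC.5. Proof of Theorem 1

The proof has five steps.

**Step 1. Constructing the family.** A *block* is a bridge or a maximal 2-connected subgraph, where two parallel lines count as a cycle. Fix a block $K$. After the lines of $K$ are deleted, each component of the network contains exactly one bus of $K$. We call it the *anchor* of the buses in that component.

Place a vertex at each crossing of two lines of $K$. This gives a connected plane graph $K^\times$, each of whose regions has one closed boundary walk. *Mark* the regions of $K^\times$ that contain a front, together with their walks. At most $r$ regions are marked, and every line of $\mathcal A\cap K$ appears on a marked walk.

A bus of $\mathcal W$ in $K$ lies on a marked walk. A bus of $\mathcal W$ outside $K$ lies inside a marked region. If its component does not cross $K$, a path to its anchor stays in that region, so the anchor lies on a marked walk. At most $\chi$ components cross $K$.

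Traverse the marked walks one after another, and form two lists.

- List the lines of $\mathcal A\cap K$ in order of first appearance. Without loss of generality, each has the reference direction in which it is first traversed.
- List the buses of $\mathcal W$ in order of first appearance of their anchors. Append the remaining buses of $\mathcal W$, grouped by anchor. There are at most $\chi$ such groups.

Let $\Sigma_K$ consist of the admissible patterns that equal $\pm1$ on both lists, vanish elsewhere, and change sign at most $D$ times along each list. A nonempty list has at most $2\sum_{j\le D}\binom{k-1}{j}\le2k^D$ such sign sequences. Hence $\Sigma=\bigcup_K\Sigma_K$ has at most $4mk^{2D}$ members. It can be listed by testing each candidate for admissibility, and it is closed under negation.

**Step 2. Finding an admissible match.** Fix $(F,f)$ with $f=(s,o)$, and let $K$ be the block of $f$. For weights $w\ge0$ whose support is connected and spanning, define $\phi_w$ and $u_w$ by (4), with $w$ in place of $c\mathbf 1_{\mathcal E\setminus F}$. These are continuous rational functions of $w$.

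For $w>0$, we can solve the equation on $K$ and extend the solution by constants. So $\phi_w$ takes the same value at a bus and at its anchor, and $u_w=0$ outside $K$.

Suppose that $K$ is not a bridge. Each $e\in K$ then lies on a cycle through $f$. Let $w$ be the indicator of a connected spanning subgraph with no other cycle. The circulation $wu_w$ is constant around this cycle. It is nonzero, because the signed sum of $u_w$ around the cycle is 1. Thus the rational function $u_w(e)$ is not identically zero.

We may therefore choose positive vectors $w_n\to c\mathbf 1_{\mathcal E\setminus F}$ such that $u_{w_n}$ vanishes nowhere on $K$. If $K$ is a bridge, choose any such sequence without this last condition.

Define $\sigma=\operatorname{sign}u_{w_n}$ on $\mathcal A$. On $\mathcal W$, define $\sigma=1$ where $\phi_{w_n}\ge0$ and $\sigma=-1$ elsewhere. Along a subsequence, $\sigma$ does not depend on $n$. By continuity it matches $(F,f)$.

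The pattern is admissible. Indeed, every one-way line lies on a directed cycle of the circulation $w_nu_{w_n}$, so its ends can reach each other. It remains to bound the sign changes. From now on, $\phi$ and $u$ refer to one vector $w$ of the subsequence.

**Step 3. Counting reversals.** We have $\nabla\phi(e)=-u(e)\ne0$ for $e\in K\setminus\{f\}$. Also $w(f)\nabla\phi(f)=\sum_ew(e)\nabla\phi(e)^2>0$. Direct each line of $K$ toward its end with smaller $\phi$. This orientation is acyclic.

At every bus of $K$ other than $s$ and $o$, the function $\phi$ is harmonic, so the bus has an incoming and an outgoing line. It follows that $s$ is the only source and $o$ the only sink. Each crossing also has incoming and outgoing edges.

Let $K^\times$ have $n_0$ vertices, $n_1$ edges and $n_2$ regions. A *corner* is a pair of consecutive edge ends at a vertex, and there are $2n_1$ corners. Call a corner a *reversal* if its edges both enter or both leave the vertex. Every vertex other than $s$ and $o$ has at least two corners that are not reversals. By Euler's formula, the number of reversals is at most
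$$2n_1-2(n_0-2)=2n_2 .$$

A boundary walk that avoids crossings is a closed walk in $K$, so acyclicity forces it to have at least two reversals. At most $4\chi$ boundary walks visit a crossing. The marked walks therefore contain at most
$$2n_2-2(n_2-r-4\chi)=2r+8\chi \tag{EC.3}$$
reversals in total.

**Step 4. Counting sign changes.** Along a walk, the direction of the edges relative to the walk changes exactly at reversals. Passing from one marked walk to the next adds at most $r-1$ changes. So $\operatorname{sign}(-\nabla\phi)$ changes at most $3r-1+8\chi$ times along the list of lines.

The pattern $\sigma$ differs from this sequence at most at $f$. This adds at most two changes, which keeps the total within $D$ if $\chi\ge1$. If $\chi=0$, each passage of a walk through $f$ has reversals at both ends, because $s$ is a source and $o$ is a sink. Reversing $f$ then creates no reversal, so the bound $D$ again holds.

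For the buses, interpolate $\phi$ linearly along each line. Cut the marked walks at their reversals and at their corners at crossings, of which there are at most $4\chi$. By (EC.3), this leaves at most $2r+12\chi$ pieces, and $\phi$ is monotone on each.

The condition $\phi\ge0$ changes at most once on each piece and at most once at each corner at a crossing. Passing between walks adds at most $r-1$ changes, and the appended groups add at most $\chi$. The total is at most $3r-1+17\chi=D$. Hence $\sigma\in\Sigma_K$.

**Step 5. Refining the count for one front.** Let $r=1$, $\chi=0$ and $\mathcal W=\emptyset$, so that $D=2$. A block with $\ell\ge1$ lines at risk has
$$|\Sigma_K|\le2\Big(1+(\ell-1)+\tbinom{\ell-1}{2}\Big)=\ell^2-\ell+2.$$
This bound is superadditive in $\ell\ge1$, so these blocks contribute at most $k^2-k+2$ patterns.

If the block of $f$ has no line at risk, then $u=0$ on $\mathcal A$ and every pattern matches $(F,f)$. Such blocks can be omitted, keeping the zero pattern if $\mathcal A=\emptyset$. ∎

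### EC.6. Proof of Theorem 2

If $b$ is secure, then for each $\sigma\in\Sigma$ the solution from Lemma 1 also satisfies (3.6).

Conversely, choose any solution $g^\sigma$ of (3.1)–(3.5) for each $\sigma\in\Sigma$. Let $\omega=(F,Z)$ be an outcome and let $f\notin F$. By Theorem 1, some $\sigma\in\Sigma$ matches $(F,f)$, and $-\sigma\in\Sigma$. Lemma 2 gives
$$g^{-\sigma}(f)\le\beta^\omega(f)\le g^\sigma(f).$$
Lines of $F$ carry no flow. If the chosen solutions satisfy (3.6), this proves (2), and hence part (i). Choosing instead the solutions from Lemma 1 proves part (ii). ∎

### EC.7. Proof of Theorem 3

**Step 1. Setting up a common frame.** Take lines $f=(s,o)$ and $(s,h)$ of reactance 1, and a network between $h$ and $o$ to be specified. These two lines and three buses are not at risk. Put $\gamma(s)=\gamma_0$ and $\gamma(o)=1-\gamma_0$.

In a given outcome, let $\psi(s)=1$ and $\psi(o)=0$, and let $\psi$ be harmonic at the other connected buses. By (4), the PTDF row of $f$ is $\kappa(\psi-\gamma_0)$ for some $\kappa>0$. An injection $b$ thus puts flow $\kappa J$ on $f$, where
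$$J=\sum_{i\text{ working}}b(i)\big(\psi(i)-\gamma_0\big).$$

Let $b_0$ inject 2 at $s$ and withdraw 1 at each of $h$ and $o$. In every outcome it puts unit flow on the two lines at $s$ and no flow elsewhere. Give $f$ rating 1 and all other lines rating 2. Choose a positive integer $B\ge\|b\|_1$. PTDFs are at most 1 in absolute value, so the balanced injection $b_0+\Pi b/B$ is secure exactly when $J\le0$ in every outcome.

By adjusting $b$, we can add to $J$ any linear combination of differences of $\psi$ between buses that always work. Call such combinations *free*.

**Step 2. Building the instance for part (i).** Let $X_1,\dots,X_r$ be nonempty sets of integers in $[-M,M]$, with $M\ge1$. We ask whether some $n_i\in X_i$ have $\sum_in_i=0$. Put
$$\varepsilon=\frac1{4rM^2},\qquad V_0=\frac1{r+1},\qquad\gamma_0=\frac{V_0}8,\qquad\eta=\frac{\varepsilon^2}{(r+2)^3}.$$
Join $h$ to $o$ by $r$ branches, one for each set. We describe one branch and omit its index.

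Write the numbers $1+\varepsilon n$, for $n\in X$, as $a_1>\dots>a_N$. They lie in $[3/4,5/4]$. For $l<N$ put $d_l=1/a_{l+1}-1/a_l$. The branch has two parts in series.

- It starts with $N-1$ sections. Section $l$ has two parallel lines of reactance $2d_l$, and the left one is at risk.
- It ends with a path of lines not at risk, of total reactance $2/a_1-1/a_N\ge4/15$. For each $l<N$, this path has a bus $v_l\in\mathcal W$ at reactance $\rho_l=1/(4(a_l+a_{l+1}))\le1/6$ from $o$.

The regions to the left of the branches are $r$ fronts.

Let $x_l$ indicate a failure in section $l$, and let $z_l$ indicate that $v_l$ works. The branch has reactance $R$ and current $I=V/R$, where
$$R=\frac1{a_1}+\sum_ld_lx_l,\qquad V=\psi(h)=\Big(1+\sum_{\text{branches}}\frac1R\Big)^{-1}.$$
Put $Q=a_1-\sum_l(a_l-a_{l+1})x_l$ and $\lambda_l(I)=2a_lI-V_0a_l^2$.

Inject $2(a_l-a_{l+1})/\rho_l$ at $v_l$. Since $\psi(v_l)=\rho_lI$, this contributes $z_l(\lambda_l(I)-\lambda_{l+1}(I))$ to $J$. The quantities $1$ and $V$ are free. So are $I$ and $Ix_l$, by the drops of $\psi$ across the path and the sections. We can therefore arrange that
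$$J=\eta-r(V-V_0)+\sum_{\text{branches}}\Big[\lambda_N(I)+\sum_lz_l\big(\lambda_l(I)-\lambda_{l+1}(I)\big)-IQ\Big]. \tag{EC.4}$$

**Step 3. Analyzing the instance.** Suppose that $J>0$ in some outcome. Fix everything except $x$ in one branch. Since $1/V$ is affine in $1/R$, (EC.4) gives $RJ/V=\mu R+\mu'-Q$ for constants $\mu$ and $\mu'$. The coefficient of $x_l$ is $d_l(\mu+a_la_{l+1})$, which is positive exactly on an initial interval of indices. Replacing $x$ by the indicator of this interval keeps $J>0$.

Doing this in each branch, we may restrict attention to such outcomes. They satisfy $1/R_i=Q_i=1+\varepsilon n_i$ with $n_i\in X_i$, and every choice of the $n_i$ occurs. Put $Y=\varepsilon\sum_in_i$ and $q=\varepsilon^2\sum_in_i^2$. Then $|Y|\le1/4$, $q\le\varepsilon/4$ and $V=1/(r+1+Y)$.

The difference $\lambda_l(I)-\lambda_{l+1}(I)$ is positive exactly on a final interval of indices. For the best $z$, the $\lambda$-terms of a branch therefore telescope to $\max_l\lambda_l(I)$. This is at most $I^2/V_0$, with equality if $I=V_0a_l$ for some $l$. Hence
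$$
\begin{aligned}
\max_zJ&\le\eta+(V-V_0)\Big[\frac V{V_0}(r+2Y+q)-r\Big]\\
&=\eta-V^2V_0\,Y\big[(r+2)Y+(r+1)q\big].
\end{aligned}
$$
If $Y=0$, equality holds and $\max_zJ=\eta>0$. If $Y\ne0$, then $|Y|\ge\varepsilon\ge q$, so the subtracted term is at least $V^2V_0\varepsilon^2\ge\eta$. Thus the instance is insecure exactly when some choice has $\sum_in_i=0$.

Given a Subset Sum instance with $n$ numbers, split them evenly into $r$ groups. Let $X_i$ be the set of subset sums of group $i$, and subtract the target from the elements of $X_1$. For $r=n$ the reduction is polynomial, which proves coNP-hardness.

For fixed $r$, the input length and the construction time are $2^{n/r}$ times a polynomial in the length of the Subset Sum instance. Under ETH, there is $\delta_0>0$ such that Subset Sum with $n$ numbers of $O(n)$ bits has no $O(2^{\delta_0n})$ algorithm. This follows from the sparsification lemma of Impagliazzo et al. (2001) and the standard reduction from 3-SAT. Part (i) follows with $\delta=\delta_0/2$ and $r\ge2/\delta_0$.

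**Step 4. Proving part (ii).** Let $d_1,\dots,d_n$ be positive integers and $d_0$ a target. Put $\gamma_0=3/4$. Join $o$ to $h$ by a line of reactance $\rho=3+6\sum_{l=1}^nd_l$, followed by sections $1,\dots,n$.

Section $l$ has a line of reactance $2d_l$ in parallel with a path through a bus $v_l$ of load $d_l$. The path consists of two lines of reactance $d_l$. Only the lines of these paths are at risk, and we draw them all on the outer region.

Let $x_l$ indicate that at least one line of section $l$ fails. The reactance from $s$ to $o$ through $h$ is
$$R=1+\rho+\sum_{l=1}^nd_l(1+x_l)\le4\rho/3.$$
Hence $\psi\ge3/4$ in every section, and each connected load contributes a nonpositive amount to $J$. Losing one line of a section and losing both have the same effect on $\psi$ away from $v_l$. In maximizing $J$, we may therefore assume that $x_l=1$ strands $v_l$.

The loads then contribute to $RJ$ the amount
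$$-\sum_{l=1}^n(1-x_l)\,d_l\Big[\rho+\sum_{1\le j<l}d_j(1+x_j)+\frac{d_l}2-\frac34R\Big].$$
For $j<l$, the coefficient of $x_jx_l$ is $(\tfrac14-\tfrac34)d_jd_l=-\tfrac12d_jd_l$. The quantities $1/R$ and $x_l/R$ are free, so we may add any affine function of $x$ to $RJ$. Since $x_l^2=x_l$, we can arrange that
$$RJ=\frac18-\frac14\Big(\sum_{l=1}^nd_lx_l-d_0\Big)^2 .$$
The instance is insecure exactly when some subset of $d_1,\dots,d_n$ sums to $d_0$. ∎
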